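# The critical Bernstein order of the pooled Cramér–von Mises test for two copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two $d$-variate copulas can be compared by integrating the squared difference of their empirical Bernstein copulas against the pooled estimator. We ask whether the resulting test detects every alternative. Distinct copulas may coincide on both of their supports, and the answer then depends on the Bernstein order $m$. With $n$ observations and $m\to\infty$, the test is shown to be consistent against all alternatives if and only if $m=o(n^{1/(d-1)})$. Its uniform separation rate is $m^{-1/2}+(m^{d-1}/n)^{1/3}$ and the best order is $n^{2/(2d+1)}$, both up to logarithmic factors. The multiplier bootstrap keeps its level at these orders. The main tool is a deterministic inequality that holds for arbitrary copulas.

**Keywords:** Empirical Bernstein copula, Cramér–von Mises statistic, consistency, separation rate, multiplier bootstrap

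## 1 Introduction

A copula describes a multivariate distribution once its margins have been removed, so comparing the dependence in two populations amounts to comparing two copulas. Rémillard and Scaillet (2009) and Seo (2021) based such comparisons on empirical copulas. Ngounou Bakam and Pommeret (2024) used Legendre coefficients, and Baringhaus and Grübel (2025) used pattern frequencies.

Lyu and Belalia (2023) proposed three tests based on the empirical Bernstein copula (Sancetta and Satchell 2004; Janssen et al. 2012; Segers et al. 2017). Two of them use the $L^2$ norm and the supremum norm of the difference of the estimators. The third, one of the two best performers in their simulations, integrates the squared difference against the pooled Bernstein copula. Their theory requires the order to grow faster than $n^{3/4}$, their simulations use a third of the sample size, and they leave the choice of an optimal order open.

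The pooled statistic differs from the other two because it looks at the copulas only near the data. This can matter: the functional of Hoeffding (1948), which also integrates against the law of the data, characterizes independence for absolutely continuous laws but not for all laws (see Yanagimoto 1970). The Bernstein version has an additional feature, since smoothing moves the integrating measure away from the data. Can smoothing therefore reveal differences that the unsmoothed statistic misses, and how much of it is needed?

This paper answers that question. The difference of two copulas can vanish to order $d-1$ on a hypersurface that carries all the nearby mass. Smoothing spreads this mass over a distance $m^{-1/2}$, which produces a signal of size $n/m^{d-1}$. Our main inequality shows that no fixed pair of distinct copulas, however irregular, produces a signal of smaller order. It has three consequences.

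1. The test is consistent against every alternative exactly when $m=o(n^{1/(d-1)})$. Orders proportional to $n$, including that of the empirical beta copula, fail in every dimension.
2. If $d\ge3$ and $m^{d-1}/n\to\infty$, the power at a fixed pair of continuously differentiable copulas tends to the nominal level.
3. Up to logarithms, the order with the best worst-case power is $n^{2/(2d+1)}$. This is far below the order $n^{2/3}$ that minimizes the mean squared error of the estimator (Janssen et al. 2012).

To our knowledge, neither the threshold nor the rate has been obtained before.

Section 2 describes the test and the alternatives that are difficult for it. Section 3 states the inequality, and Section 4 gives the critical and optimal orders. Section 5 concludes. Proofs are in the Appendix.

## 2 Testing procedure

### 2.1 The statistic and the multiplier bootstrap

Fix $d\ge2$. Consider two independent random samples of sizes $n_1$ and $n_2$, with continuous margins and copulas $C$ and $D$. Put $n=n_1+n_2$, $\lambda_n=n_1/n$ and $N=n_1n_2/n$. Let $\widehat U_i$ be the rank vector of the $i$th observation of the first sample, divided by $n_1$. The empirical copula is $C_{n_1}(u)=n_1^{-1}\sum_i\mathbb I(\widehat U_i\le u)$, and $D_{n_2}$ is defined likewise.

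With $P_{k,m}(x)=\binom mk x^k(1-x)^{m-k}$, the Bernstein operator is

$$
B_mf(u)=\sum_{k\in\{0,\dots,m\}^d}f(k/m)\prod_{j=1}^dP_{k_j,m}(u_j).
$$

Write $C_{n_1,m}=B_mC_{n_1}$ and $D_{n_2,m}=B_mD_{n_2}$. The pooled statistic is

$$
S_n^m=N\int_{[0,1]^d}(C_{n_1,m}-D_{n_2,m})^2\,d\mathscr C_n^m,
\qquad
\mathscr C_n^m=\lambda_nC_{n_1,m}+(1-\lambda_n)D_{n_2,m}.
$$

We use the same order in both samples, so that the smoothing biases cancel under $\mathscr H_0:C=D$. In all asymptotic statements, $n\to\infty$ and

$$
\lambda_n\to\lambda\in(0,1),\qquad m=m_n\to\infty,\qquad m\le\min(n_1,n_2). \tag{1}
$$

The letters $c$ and $K$ denote positive constants that depend only on $d$ and may change from line to line.

The test is calibrated as in Lyu and Belalia (2023). Let $\xi_i^{(h)}$ be independent standard exponential variables, independent of the data, with sample mean $\bar\xi^{(h)}$. Let $u^j$ be $u$ with all coordinates but the $j$th replaced by $1$. Define

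$$
\widehat{\mathbb G}^{(h)}(u)=\frac1{\sqrt{n_1}}\sum_{i=1}^{n_1}(\xi_i^{(h)}-\bar\xi^{(h)})\,\mathbb I(\widehat U_i\le u),
$$

$$
\mathbb C^{(h)}_{n_1,m}(u)=B_m\widehat{\mathbb G}^{(h)}(u)-\sum_{j=1}^dB_m\widehat{\mathbb G}^{(h)}(u^j)\,\partial_jC_{n_1,m}(u).
$$

Define $\mathbb D^{(h)}_{n_2,m}$ with independent multipliers, and set

$$
S_n^{m,(h)}=\int\Big\{\sqrt{1-\lambda_n}\,\mathbb C^{(h)}_{n_1,m}-\sqrt{\lambda_n}\,\mathbb D^{(h)}_{n_2,m}\Big\}^2d\mathscr C_n^m .
$$

For $\alpha\in(0,1)$, let $\hat c_n$ be the $(1-\alpha)$-quantile of $S_n^{m,(1)}$ given the data. The rejection probability is

$$
\beta_n(C,D)=\Pr(S_n^m>\hat c_n).
$$

The following condition of Segers (2012) is imposed only where stated.

**Assumption 1.** For each $j$, the derivatives $\dot C_j=\partial_jC$ and $\dot D_j=\partial_jD$ exist and are continuous on $\{u\in[0,1]^d:0<u_j<1\}$.

Under this assumption, let $\mathbb C(u)=\mathbb B_C(u)-\sum_j\dot C_j(u)\mathbb B_C(u^j)$, where $\mathbb B_C$ is a $C$-Brownian bridge and $\dot C_j(u)=0$ if $u_j\in\{0,1\}$. Define an independent process $\mathbb D$ from $D$ in the same way. We call $C$ *nondegenerate* if $\int\operatorname{Var}\mathbb C(u)\,dC(u)>0$.

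Nondegeneracy holds whenever the measure of $C$ dominates a positive multiple of Lebesgue measure on an open cube. Indeed, for $u$ in that cube and $U\sim C$, the vector of indicators $I_j=\mathbb I(U_j\le u_j)$ takes all $2^d$ values with positive probability. Hence $\prod_jI_j-\sum_j\dot C_j(u)I_j$, whose variance is $\operatorname{Var}\mathbb C(u)$, is not constant.

**Proposition 1.** *If $C=D$ satisfies Assumption 1 and is nondegenerate, then $\beta_n(C,C)\to\alpha$.*

The proof follows the methods of Segers (2012) and Segers et al. (2017); see also Kojadinovic and Yi (2024). The point here is that the level places no lower bound on the rate at which $m$ grows.

### 2.2 Hidden alternatives

The two estimators are uniformly consistent, so

$$
S_n^m/N\to\int(C-D)^2\,d\{\lambda C+(1-\lambda)D\} \tag{2}
$$

in probability, as in Lyu and Belalia (2023, Theorem 2). The critical values are bounded, by (A.2) below, and therefore $\beta_n(C,D)\to1$ whenever the limit is positive.

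Call a pair $C\ne D$ *hidden* if the limit is zero. Equivalently, $C=D$ on the supports of both copulas. For example, let $d=2$, let $C$ be uniform on $\{|u_1+u_2-1|=1/2\}$, and let $D$ be uniform on $\{|u_1-u_2|=1/2\}$. Then

$$
C(u)-D(u)=\big(\tfrac12-|u_1-\tfrac12|-|u_2-\tfrac12|\big)_+ .
$$

This pair is hidden, although its distance $\|C-D\|_\infty=1/2$ is the largest possible for bivariate copulas.

**Proposition 2.**

*(i) Hidden pairs exist for every $d\ge2$. Hidden pairs satisfying Assumption 1 exist if and only if $d\ge3$.*

*(ii) The measures of a hidden pair differ by a measure that is singular with respect to Lebesgue measure.*

## 3 A lower bound for the pooled statistic

For distribution functions $F$ and $G$ on $(0,1]^d$, put

$$
J_m(F,G)=\int(B_mF-B_mG)^2\,dB_m\Big(\frac{F+G}2\Big).
$$

Comparing the integrating measures gives

$$
S_n^m\ge2\min(\lambda_n,1-\lambda_n)\,N\,J_m(C_{n_1},D_{n_2}). \tag{3}
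$$

**Theorem 1.**

*(i) Let each of $F$ and $G$ be a copula, or the empirical copula of at least $m$ observations without ties. If $m^{-1/2}\le\varepsilon\le\|B_mF-B_mG\|_\infty$, then*

$$
J_m(F,G)\ge\frac{c\,\varepsilon^3}{\{m\log(e/\varepsilon)\}^{d-1}}.
$$

*(ii) If $m^{-1/2}\le\varepsilon\le c$, there are copulas $C$ and $D$ with $\|B_mC-B_mD\|_\infty\ge\varepsilon$ and $J_m(C,D)\le K\varepsilon^3/m^{d-1}$.*

Thus the powers of $m$ and $\varepsilon$ are both sharp. By (3), part (i) bounds the pooled statistic from below in terms of the Kolmogorov–Smirnov statistic, sample by sample.

The inequality says that a function cannot be too small where its mixed derivative $\partial_1\cdots\partial_d$ is concentrated. In this respect it resembles the sublevel set estimates of Carbery et al. (1999). Those assume a pointwise lower bound on the derivative, which is not available here.

## 4 Choice of the Bernstein order

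### 4.1 Fixed alternatives

**Theorem 2.** *Under (1), the test is consistent against every pair $C\ne D$ if and only if $m^{d-1}/n\to0$. More precisely:*

*(i) If $m^{d-1}/n\to0$, then $\beta_n(C,D)\to1$ uniformly over $\|C-D\|_\infty\ge\varepsilon$, for every $\varepsilon>0$.*

*(ii) If $\limsup m^{d-1}/n>0$, then for every $\zeta>0$ there is a fixed pair $C\ne D$ with $\liminf\beta_n(C,D)\le\alpha+\zeta$.*

*(iii) For $d\ge3$ there is a fixed pair $C\ne D$ such that, whenever $m^{d-1}/n\to\infty$, the statistic $S_n^m$ converges in distribution and $\beta_n(C,D)\to\alpha$.*

*For $d\ge3$, the pairs in (ii) and (iii) can be taken to satisfy Assumption 1.*

The critical order is therefore $n$ in dimension two, $n^{1/2}$ in dimension three and $n^{1/3}$ in dimension four.

**Remark 1.** Theorem 2 of Lyu and Belalia (2023) infers from (2) that $S_n^m\to\infty$ at every alternative satisfying Assumption 1. Proposition 2 justifies this for $d=2$. Part (iii), with $n_1=n_2=m$, shows that it is false for every $d\ge3$. The consistency of their other two statistics is unaffected.

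### 4.2 Separation rates

Define the worst-case power at distance $\varepsilon$ by

$$
\underline\beta_n(\varepsilon)=\inf\{\beta_n(C,D):\|C-D\|_\infty\ge\varepsilon\}.
$$

**Theorem 3.** *Assume (1), and let $0<\varepsilon_n\to0$.*

*(i) If $\varepsilon_n\ge2d\,m^{-1/2}$ and $n\varepsilon_n^3/\{m\log(e/\varepsilon_n)\}^{d-1}\to\infty$, then $\underline\beta_n(\varepsilon_n)\to1$.*

*(ii) If $\varepsilon_n=o\{(m\log n)^{-1/2}+(m^{d-1}/n)^{1/3}\}$, then $\limsup\underline\beta_n(\varepsilon_n)\le\alpha$.*

*(iii) If $n\varepsilon_n^{2d+1}(\log n)^{d-1}\to0$, then $\limsup\underline\beta_n(\varepsilon_n)\le\alpha$ for every choice of orders. This remains true when the infimum is restricted to copulas with densities bounded by $K$.*

By (i) and (ii), the separation rate at order $m$ is $m^{-1/2}+(m^{d-1}/n)^{1/3}$ up to logarithms. With

$$
m\asymp\{n/(\log n)^{d-1}\}^{2/(2d+1)},
$$

the test is uniformly consistent as soon as $n\varepsilon_n^{2d+1}/(\log n)^{d-1}\to\infty$. By (iii), no order improves on the resulting exponent $1/(2d+1)$, even for bounded densities. Singular components are needed for failure at a fixed alternative, but not for this slow rate.

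## 5 Concluding remarks

For the pooled Cramér–von Mises statistic, the Bernstein order determines which alternatives can be detected. A common order near $n^{2/(2d+1)}$ keeps the asymptotic level, gives consistency against all alternatives, and attains the best separation exponent available to this statistic.

The threshold in Theorem 2 is exact, whereas the logarithmic factors in Theorems 1 and 3 have not been determined. The rates concern this statistic and not the testing problem itself. The Kolmogorov–Smirnov statistic with $m\asymp n$ diverges whenever $\sqrt n\|C-D\|_\infty\to\infty$, so it is a useful companion when a large order is preferred.

## Appendix A. Proofs of the main results

The test depends only on ranks, so we take the observations to have uniform margins. We begin with three elementary facts.

First, $B_mf(u)=\mathbb Ef(M/m)$, where the $M_j$ are independent $\mathrm{Binomial}(m,u_j)$ variables. Copulas are $1$-Lipschitz in each coordinate, so $\|B_mC-C\|_\infty\le d/(2\sqrt m)$.

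Second, let $b_l=mP_{l,m-1}$ be the $\mathrm{Beta}(l+1,m-l)$ density. If $F$ gives mass $\nu_k$ to $\prod_j(k_j/m,(k_j+1)/m]$, then $B_mF$ is a distribution function with density

$$
\sum_{k\in\{0,\dots,m-1\}^d}\nu_k\prod_{j=1}^db_{k_j}(u_j),
\qquad\text{where}\qquad
\sum_{k:\,k_j=l}\nu_k\le\frac2m . \tag{A.1}
$$

The last bound holds for copulas, for empirical copulas of at least $m$ observations, and for their mixtures. For such $F$, the marginal densities of $B_mF$ are at most $2$, and so $0\le\partial_jB_mF\le2$.

Third, it follows that $\mathbb C^{(h)}_{n_1,m}(u)=n_1^{-1/2}\sum_i(\xi_i^{(h)}-\bar\xi^{(h)})a_i(u)$ with data-dependent $|a_i(u)|\le2d$. Given the data, this variable is centred with variance at most $4d^2$. The same is true of the second sample. Hence $\mathbb E(S_n^{m,(1)}\mid\text{data})\le4d^2$, and Markov's inequality gives

$$
\hat c_n\le4d^2/\alpha. \tag{A.2}
$$

Two lemmas provide the level and all the negative results.

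**Lemma 1.** *Let $C$ and $D$ satisfy Assumption 1, with $C$ nondegenerate. Suppose the samples have copulas*

$$
C^{[n]}=(1-\theta_n)C+\theta_n\widetilde C^{[n]},\qquad D^{[n]}=(1-\theta_n)D+\theta_n\widetilde D^{[n]},
$$

*where $0\le\theta_n\to0$ and $\widetilde C^{[n]},\widetilde D^{[n]}$ are arbitrary copulas. If*

$$
\Gamma_n:=N\int\{B_m(C^{[n]}-D^{[n]})\}^2\,d\mathscr C_n^m=o_p(1),
$$

*then $S_n^m$ converges in distribution and $\beta_n(C^{[n]},D^{[n]})\to\alpha$. The same holds along subsequences.*

*Proof.* Consider the first sample $U_1,\dots,U_{n_1}$. Let $\mathbb G_n$ be its empirical process, and define $\mathbb G_n^{(h)}$ as $\widehat{\mathbb G}^{(h)}$ with $U_i$ in place of $\widehat U_i$.

For row-wise i.i.d. arrays, the empirical process indexed by a suitably measurable VC class converges weakly if the envelope is uniformly square integrable and the covariances converge uniformly to those of a limit law (van der Vaart and Wellner 1996, Section 2.8.3). Apply this to the functions $\mathbb I(U\le u)$ and $(\xi^{(h)}-1)\mathbb I(U\le u)$, $h=1,2$. After centring the multipliers, we find that $(\mathbb G_n,\mathbb G_n^{(1)},\mathbb G_n^{(2)})$ converges to three independent copies of $\mathbb B_C$. All remainders below are uniform in $u$.

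Let $v_j$ be the $\lfloor n_1u_j\rfloor$th order statistic of the $j$th coordinate, the zeroth being $0$. Then $\mathbb I(\widehat U_i\le u)=\mathbb I(U_i\le v)$ and

$$
\sqrt{n_1}(v_j-u_j)=-\mathbb G_n(v^j)+O(n_1^{-1/2})=-\mathbb G_n(u^j)+o_p(1).
$$

In particular, $\widehat{\mathbb G}^{(h)}=\mathbb G_n^{(h)}+o_p(1)$. Since $C^{[n]}-C$ is $\theta_n$-Lipschitz in each coordinate, the process $\mathbb C_n=\sqrt{n_1}(C_{n_1}-C^{[n]})$ satisfies

$$
\begin{aligned}
\mathbb C_n(u)&=\mathbb G_n(v)+\sqrt{n_1}\{C(v)-C(u)\}+o_p(1)\\
&=\mathbb G_n(u)-\sum_j\dot C_j(u)\mathbb G_n(u^j)+o_p(1).
\end{aligned}
$$

For the second equality, change one coordinate at a time. The derivative $\dot C_j$ is uniformly continuous on $E_{j,\delta}=\{\delta\le u_j\le1-\delta\}$. Outside this set, $\dot C_j$ is bounded and $\mathbb G_n(u^j)$ is uniformly small in probability when $\delta$ is small.

Asymptotic equicontinuity, Chebyshev's inequality and $m\to\infty$ give

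$$
\omega_n^2:=\sup_u\mathbb E_M\{\mathbb C_n(M/m)-\mathbb C_n(u)\}^2=o_p(1).
$$

Thus $B_m\mathbb C_n=\mathbb C_n+o_p(1)$, and similarly $B_m\widehat{\mathbb G}^{(h)}=\mathbb G_n^{(h)}+o_p(1)$. Differentiating the binomial probabilities yields

$$
|\partial_jB_m\mathbb C_n(u)|
=\frac{\big|\mathbb E_M[\{\mathbb C_n(M/m)-\mathbb C_n(u)\}(M_j-mu_j)]\big|}{u_j(1-u_j)}
\le\omega_n\sqrt{\frac m{u_j(1-u_j)}}.
$$

Also $|\partial_jB_m(C^{[n]}-C)|\le\theta_n$. Moreover, $\partial_jB_mC(u)$ is the expectation of $\dot C_j$ at a random point whose mean squared distance from $u$ is $O(1/m)$. Since $m\le n_1$, these facts show that $\partial_jC_{n_1,m}=\dot C_j+o_p(1)$ uniformly on $E_{j,\delta}$. Using $0\le\partial_jC_{n_1,m}\le2$ outside this set, we obtain

$$
\mathbb C^{(h)}_{n_1,m}(u)=\mathbb G_n^{(h)}(u)-\sum_j\dot C_j(u)\mathbb G_n^{(h)}(u^j)+o_p(1).
$$

The second sample is treated identically. Let

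$$
S_n^\circ=\int\{\sqrt{1-\lambda_n}\,B_m\mathbb C_n-\sqrt{\lambda_n}\,B_m\mathbb D_n\}^2\,d\mathscr C_n^m .
$$

The map $(f,\nu)\mapsto\int f^2d\nu$ is continuous under uniform convergence of continuous functions and weak convergence of probability measures. Hence $(S_n^\circ,S_n^{m,(1)},S_n^{m,(2)})$ converges to three independent copies of

$$
\int\{\sqrt{1-\lambda}\,\mathbb C-\sqrt\lambda\,\mathbb D\}^2\,d\{\lambda C+(1-\lambda)D\}.
$$

This is a nonzero weighted sum of independent chi-squared variables. Its distribution function $H$ is therefore continuous and strictly increasing on $[0,\infty)$.

The first two moments of $\Pr(S_n^{m,(1)}\le t\mid\text{data})$ tend to $H(t)$ and $H(t)^2$, so $\hat c_n\to H^{-1}(1-\alpha)$ in probability. Finally, $|\sqrt{S_n^m}-\sqrt{S_n^\circ}|\le\sqrt{\Gamma_n}$ by the triangle inequality. ∎

**Lemma 2.** *There are a constant $a_d>0$, a copula $C_0$ and copulas $A_\eta^\pm$, $0\le\eta\le1/2$, for which*

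$$
C^\pm_{\theta,\eta}=(1-\theta)C_0+\theta A_\eta^\pm,\qquad0<\theta\le1/2,
$$

*have the following properties.*

*(a) $\|C^+_{\theta,\eta}-C^-_{\theta,\eta}\|_\infty=a_d\theta$, and the pair is hidden if $\eta=0$.*

*(b) $C_0$ is continuously differentiable and nondegenerate. So are $C^\pm_{\theta,0}$ if $d\ge3$.*

*(c) $C^\pm_{\theta,\theta}$ have densities bounded by $K$.*

*(d) Both $J_m(C^+_{\theta,\eta},C^-_{\theta,\eta})$ and, for samples from this pair, $\mathbb E\Gamma_n/N$ are at most*

$$
K\theta^2\big\{\theta(\eta^2+1/m)^{d-1}+e^{-cm}\big\}.
$$

*Proof.* Let $W$ be uniform on the simplex $\{w\ge0:\sum_jw_j=1\}$. For $t\in[0,\infty)^d$, its survival function is $\Pr(W>t)=(1-\sum_jt_j)_+^{d-1}$; see McNeil and Nešlehová (2009). Independently, let $V$ be uniform on $[1-\eta,1]$, with $V=1$ if $\eta=0$. Let $\sigma^\pm$ be independent of these and uniform on the vectors in $\{-1,1\}^d$ with product $\pm1$.

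Put $R_j=\sqrt{VW_j}$ and $X_j^\pm=\sigma_j^\pm R_j$. With $|\cdot|$ the Euclidean norm, summing over the signs gives

$$
\begin{aligned}
\Pr(X^+\le x)-\Pr(X^-\le x)
&=2^{1-d}\,\mathbb E\prod_j\{\mathbb I(R_j\le x_j)-\mathbb I(-R_j\le x_j)\}\\
&=(-1)^d2^{1-d}\,\mathbb E(1-|x|^2/V)_+^{d-1}.
\end{aligned} \tag{A.3}
$$

Each $X_j^\pm$ is symmetric, with $\Pr(|X_j^\pm|>t)=\mathbb E(1-t^2/V)_+^{d-1}$. Its density is at most $\sqrt2(d-1)$.

Let $F^\pm$ be the distribution function of $(\mathbf 1+X^\pm)/8$. This vector lies in the closed ball $\mathcal B$ inscribed in $[0,1/4]^d$. All its margins equal one function $F_1$, whose density is below $16d$. With $\kappa=1/(16d)$, the function

$$
\Psi(t)=\frac{t-\kappa F_1(t)}{1-\kappa}
$$

is a continuous distribution function on $[0,1]$, and $\Psi(1/3)\le1/3$.

Let $\chi\ge0$ be smooth and $1$-periodic, with integral $1$ over a period and $\chi=0$ on $[-1/3,1/3]$. Let $C_0$ be the copula with density $\chi(u_1-u_2)$, and define

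$$
A_\eta^\pm(u)=\kappa F^\pm(u)+(1-\kappa)\,C_0\{\Psi(u_1),\dots,\Psi(u_d)\}.
$$

These are distribution functions with uniform margins. Neither $C_0$ nor the second summand gives mass to $[0,1/3]^d$.

(a) By (A.3), the difference $\Delta=C^+_{\theta,\eta}-C^-_{\theta,\eta}$ has norm $a_d\theta$, where $a_d=2^{1-d}\kappa$. It also satisfies

$$
|\Delta(u)|\le K\theta\,\operatorname{dist}(u,\mathcal B^c)^{d-1}. \tag{A.4}
$$

If $\eta=0$, neither copula gives mass to the interior of $\mathcal B$, so the pair is hidden.

(b) Let $d\ge3$ and $\eta=0$. The density of $X_1^\pm$ is $(d-1)|t|(1-t^2)_+^{d-2}$, which is continuous and vanishes at $0$ and $\pm1$. Given $X_1^\pm=t$ with $0<|t|<1$, the other coordinates are distributed as $\sqrt{1-t^2}$ times the $(d-1)$-dimensional version of $X^{\pm\operatorname{sgn}t}$. That vector has a continuous distribution function because $d-1\ge2$.

The product of the marginal density and the conditional distribution function is therefore continuous on $\mathbb R^d$. This product is $\partial_1\Pr(X^\pm\le x)$. By symmetry, $F^\pm$ are continuously differentiable, as are $\Psi$ and $C_0$. Nondegeneracy follows from the criterion in Section 2.1.

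(c) If $\eta>0$, the density of $VW$ on its support is $(d-1)!/\{\eta(\sum_jy_j)^{d-1}\}$. The substitution $y_j=x_j^2$ has bounded Jacobian, so $F^\pm$ have densities at most $K/\eta$. Their weight in the mixture is $\theta\kappa$, and the other components have bounded densities.

(d) Choose an observation $U$ at random from the pooled sample, and let $\widehat U$ be its normalized rank vector within its own sample. Draw $Z$ from the product beta density attached in (A.1) to the cell containing $\widehat U$. Given $Z$, let $mZ'_j$ be independent $\mathrm{Binomial}(m,Z_j)$ variables. Jensen's inequality gives $\mathbb E\Gamma_n/N\le\mathbb E\Delta(Z')^2$.

Given $U$, each rank is one plus a binomial variable. Each coordinate of $Z$ is an order statistic of $m$ uniform variables. By Hoeffding's inequality, each of the steps $U\to\widehat U\to Z\to Z'$ therefore moves a coordinate by more than $t+1/m$ with conditional probability at most $2e^{-2mt^2}$. Thus

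$$
\Pr(|Z'-U|>t\mid U)\le Ke^{-cmt^2}.
$$

With probability $\theta\kappa$, the point $U$ comes from $F^\pm$ and lies within $\eta$ of $\mathcal B^c$. Then (A.4) gives $\mathbb E\{\Delta(Z')^2\mid U\}\le K\theta^2(\eta^2+1/m)^{d-1}$. Otherwise $U$ is at distance at least $1/12$ from $\mathcal B$, and this conditional expectation is at most $K\theta^2e^{-cm}$. The bound for $J_m$ follows in the same way, with $\widehat U$ replaced by $U$. ∎

### A.1 Proof of Proposition 1

Apply Lemma 1 with $C=D$ and $\theta_n=0$, so that $\Gamma_n=0$. ∎

### A.2 Proof of Proposition 2

(i) The existence statements follow from Lemma 2(a) and (b). Now let $d=2$, let Assumption 1 hold, and suppose that $\Delta=C-D$ vanishes on both supports.

Put $g_x(s)=\partial_1\Delta(x,s)$. This is a difference of continuous conditional distribution functions, so $g_x(0)=0$ and the signed measure $dg_x$ has no atoms. For almost every $x$, this measure is carried by $\{s:\Delta(x,s)=0\}$.

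By the implicit function theorem, $\{\Delta=0,\ \partial_1\Delta\ne0\}\cap(0,1)^2$ is a countable union of $C^1$ graphs $x=\psi(s)$. By Sard's theorem, almost every $x$ is a regular value of all these functions, and so has only countably many preimages. For almost every $x$, it follows that $|dg_x|$ gives no mass to $\{g_x\ne0\}$. Then $g_x(s)^2=2\int_0^sg_x\,dg_x=0$. Integrating in $x$ gives $\Delta\equiv0$.

(ii) Let $\mu$ be the difference of the two measures, and let $f$ be the density of its absolutely continuous part. Then $\Delta=0$ almost everywhere on $\{f\ne0\}$. Suppose this set has positive Lebesgue measure. By the differentiation theorem, there is a density point $x\in(0,1)^d$ of $\{\Delta=0\}$ with $f(x)\ne0$ and

$$
|\mu-f(x)\,\mathrm{Leb}|\,(x+[0,2t]^d)=o(t^d).
$$

For small $t$, the density property gives a cube of side $t$ inside $x+[0,2t]^d$ with all its vertices in $\{\Delta=0\}$. Its $\mu$-measure is both $0$ and $f(x)t^d+o(t^d)$, a contradiction. ∎

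### A.3 Proof of Theorem 1

(i) Put $p=d-1$, and write points as $(x,s)\in[0,1]^p\times[0,1]$. Let $f=B_mF-B_mG$, let $w$ be the density of $B_m\{(F+G)/2\}$, and let $J=\int f^2w$. Then $|\partial_1\cdots\partial_df|\le2w$, and $w$ has the form (A.1). Choose $(x^*,s^*)$ with $|f(x^*,s^*)|\ge\varepsilon$.

We cut the cube into thin columns parallel to the last axis. The mass of $\partial_1\cdots\partial_df$ accumulated along a column is bounded by nearby values of $f$, and it can change only where $w$ has mass.

*Step 1: the grid.* Set

$$
\rho=\log(e/\varepsilon),\qquad q=\frac{2\rho}{\rho+1}\in[1,2),\qquad\gamma=p\rho+1,\qquad\delta=\frac\varepsilon{32p}.
$$

Let $L=\lceil128d^2\sqrt{m\rho}\rceil$, $a=\arcsin\sqrt\delta$ and $\tau=(\pi/2-2a)/L$. The points $t_i=\sin^2(a+i\tau)$, $0\le i\le L$, divide $[\delta,1-\delta]$ into intervals of length at most $\tau$. From $m\ge\varepsilon^{-2}$, $\rho\varepsilon\le1$ and $\gamma\le d\rho$, we obtain

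$$
\tau\le\delta,\qquad8\gamma\tau\sqrt{2/\delta}\le1,\qquad64m\gamma^2\tau^2\le\rho. \tag{A.5}
$$

On $[a,\pi/2-a]$, the function $\psi=\sin^2$ satisfies $\psi'=2\sqrt{\psi(1-\psi)}$ and $|(\log\psi')'|\le\sqrt{2/\delta}$. By (A.5), $\psi'$ varies by a factor of at most $2$ over a length $2\tau$. Hence adjacent intervals have lengths within a factor of $2$, and

$$
|y-x|\le8\tau\sqrt{x(1-x)}\qquad\text{for }x,y\in[t_{i-1},t_{i+1}]. \tag{A.6}
$$

For $1\le i<L$, let $\Lambda_i$ be the piecewise linear function that equals $1$ at $t_i$ and vanishes outside $(t_{i-1},t_{i+1})$. Then $|\Lambda_i'|/2$ is a probability density and $\sum_i\Lambda_i\le1$. The kernel $Q_1(x,y)=\frac12\sum_i|\Lambda_i'(x)|\Lambda_i(y)$ satisfies

$$
\int Q_1(x,y)\,dx\le1,\qquad\int Q_1(x,y)\,dy\le2. \tag{A.7}
$$

For $x,y\in[0,1]^p$, put $Q(x,y)=\prod_{j\le p}Q_1(x_j,y_j)$.

*Step 2: integration along columns.* For $i\in\{1,\dots,L-1\}^p$, define

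$$
g_i(s)=\int_0^s\!\!\int\prod_{j\le p}\Lambda_{i_j}(y_j)\;\partial_1\cdots\partial_df(y,t)\,dy\,dt .
$$

The sum of the $\Lambda_l$ with $t_l\le x_j^*$ takes values in $[0,1]$. It equals the indicator of $[0,x_j^*]$ outside a set of length at most $4\delta$. The marginal densities of $w$ are at most $2$. Consequently, the sum of $g_i(s^*)$ over those $i$ with $t_{i_j}\le x_j^*$ for all $j$ differs from $f(x^*,s^*)$ by at most $16p\delta=\varepsilon/2$.

It follows that $\sum_i|g_i(s^*)|\ge\varepsilon/2$, and Hölder's inequality gives

$$
\sum_i|g_i(s^*)|^{q+1}\ge(\varepsilon/2)^{q+1}L^{-pq}. \tag{A.8}
$$

Since $f(x,0)=0$, integration by parts gives $g_i(s)=(-1)^p\int f(x,s)\prod_j\Lambda'_{i_j}(x_j)\,dx$. By Jensen's inequality and the definition of $g_i$,

$$
|g_i(s)|^q\le4^p\int|f(x,s)|^q\prod_j\tfrac12|\Lambda'_{i_j}(x_j)|\,dx,
\qquad
|g_i'(s)|\le2\int w(y,s)\prod_j\Lambda_{i_j}(y_j)\,dy .
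$$

Insert these bounds in $|g_i(s^*)|^{q+1}\le3\int_0^1|g_i|^q|g_i'|\,ds$ and sum over $i$. With (A.8), this yields

$$
(\varepsilon/2)^{q+1}L^{-pq}\le K\iiint|f(x,s)|^q\,w(y,s)\,Q(x,y)\,dx\,dy\,ds. \tag{A.9}
$$

*Step 3: moving the weight from $y$ to $x$.* We change measure by Hölder's inequality, as in Harnack inequalities of the type introduced by Wang (1997). Write

$$
|f(x,s)|^qw(y,s)=\{f(x,s)^2w(x,s)\}^{\rho/(\rho+1)}\,\{w(y,s)^{\rho+1}w(x,s)^{-\rho}\}^{1/(\rho+1)}.
$$

By (A.7), the integral in (A.9) is at most $(2^pJ)^{q/2}I^{1/(\rho+1)}$, where

$$
I=\iiint w(y,s)^{\rho+1}w(x,s)^{-\rho}\,Q(x,y)\,dx\,dy\,ds .
$$

The function $(z_1,z_2)\mapsto z_1^{\rho+1}z_2^{-\rho}$ is convex and homogeneous of degree one on $(0,\infty)^2$, so it is subadditive. Apply this to the mixture (A.1) and integrate out $s$:

$$
I\le\sum_k\nu_k\prod_{j\le p}I_{k_j},
\qquad
I_l=\iint\Big\{\frac{b_l(y)}{b_l(x)}\Big\}^\rho b_l(y)\,Q_1(x,y)\,dx\,dy .
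$$

We have $\prod_jI_{k_j}\le p^{-1}\sum_jI_{k_j}^p$. The measure $b_l(y)Q_1(x,y)\,dx\,dy$ has mass at most $1$. The bound in (A.1) and Jensen's inequality therefore give

$$
I\le\frac2m\sum_{l=0}^{m-1}I_l^p
\le2\iint\sum_{l=0}^{m-1}P_{l,m-1}(y)^\gamma P_{l,m-1}(x)^{1-\gamma}\;Q_1(x,y)\,dx\,dy .
$$

By the binomial theorem, the inner sum equals

$$
\Big\{x\Big(1+\frac{y-x}x\Big)^\gamma+(1-x)\Big(1-\frac{y-x}{1-x}\Big)^\gamma\Big\}^{m-1}.
$$

Where $Q_1(x,y)>0$, (A.5) and (A.6) give $\gamma|y-x|\le x(1-x)$. Use $(1+z)^\gamma\le e^{\gamma z}\le1+\gamma z+\gamma^2z^2$ for $|\gamma z|\le1$. The linear terms cancel, so the sum is at most

$$
\Big\{1+\frac{\gamma^2(y-x)^2}{x(1-x)}\Big\}^{m-1}\le\exp(64m\gamma^2\tau^2)\le e^\rho .
$$

Thus $I\le2e^\rho$, and $I^{1/(\rho+1)}\le e$.

Inequality (A.9) now reads $(\varepsilon/2)^{q+1}L^{-pq}\le KJ^{q/2}$. Since $2/q=1+1/\rho\le2$, we conclude that

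$$
J\ge c\,\varepsilon^{3+1/\rho}L^{-2p}.
$$

Finally, $\varepsilon^{1/\rho}\ge e^{-1}$ and $L^2\le Km\rho$, which proves (i).

(ii) Let $m^{-1/2}\le\varepsilon\le a_d/(2d)$, and take the pair $C^\pm_{\theta,0}$ with $\theta=2\varepsilon/a_d$. The distance between their Bernstein polynomials is at least $\theta(a_d-d/\sqrt m)\ge\varepsilon$. Lemma 2(d) gives the bound on $J_m$, because $e^{-cm}\le K\theta m^{1-d}$. ∎

### A.4 Proof of Theorem 2

(i) In the notation of Lemma 1, the Lipschitz property gives

$$
\sqrt{n_1}\,\|C_{n_1}-C\|_\infty\le(d+1)\|\mathbb G_n\|_\infty+d/\sqrt{n_1}.
$$

Orthants form a VC class, so the right side is $O_p(1)$ uniformly over all copulas. The same holds for the second sample.

Suppose that $\|C-D\|_\infty\ge\varepsilon\ge2d/\sqrt m$ and $\sqrt n\,\varepsilon\to\infty$, where $\varepsilon$ may depend on $n$. Then $\|B_mC-B_mD\|_\infty\ge\varepsilon/2$. With probability tending to one uniformly,

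$$
\|C_{n_1,m}-D_{n_2,m}\|_\infty\ge\varepsilon/4\ge m^{-1/2}.
$$

On this event, (3) and Theorem 1(i) give

$$
S_n^m\ge c\min(\lambda_n,1-\lambda_n)\frac{N\varepsilon^3}{\{m\log(e/\varepsilon)\}^{d-1}}. \tag{A.10}
$$

For fixed $\varepsilon$ and $m^{d-1}/n\to0$, the right side tends to infinity. The claim follows from (A.2).

(ii) Take a subsequence along which $n/m^{d-1}$ is bounded. Suppose that $\liminf\beta_n(C^+_{\theta,0},C^-_{\theta,0})>\alpha+\zeta$ for every $\theta\in(0,1/2]$. A diagonal choice gives a further subsequence and $\theta_n\to0$ with

$$
\beta_n(C^+_{\theta_n,0},C^-_{\theta_n,0})>\alpha+\zeta .
$$

Along it, Lemma 2(d) gives $\mathbb E\Gamma_n\le Kn\theta_n^2m^{1-d}\to0$. By Lemma 1 with $C=D=C_0$, these rejection probabilities tend to $\alpha$, a contradiction.

(iii) Take $C=C^+_{1/2,0}$ and $D=C^-_{1/2,0}$. By Lemma 2, this pair satisfies Assumption 1, $C$ is nondegenerate, and $\mathbb E\Gamma_n\le Knm^{1-d}\to0$. Apply Lemma 1 with $\theta_n=0$. ∎

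### A.5 Proof of Theorem 3

The hypotheses of (i) imply $\sqrt n\,\varepsilon_n\to\infty$, so (i) follows from (A.10) and (A.2).

For (ii) and (iii), put $\ell_n=\min\{m,\sqrt{m\log n}\}$. By passing to subsequences, we may assume that $\varepsilon_n\ell_n$ either stays away from zero or tends to zero. In each case we construct pairs at distance $\varepsilon_n$ whose rejection probability tends to $\alpha$.

*Case 1: $\varepsilon_n\ell_n$ stays away from zero.* Here $1/m=O(\varepsilon_n)$ and $(m\log n)^{-1/2}=O(\varepsilon_n)$. Take the pair $C^\pm_{\theta_n,\eta_n}$ with $\theta_n=\varepsilon_n/a_d$. Since $e^{-cm}=O(\theta_nm^{1-d})$, Lemma 2(d) gives

$$
\mathbb E\Gamma_n=O\{n\varepsilon_n^3(\eta_n^2+1/m)^{d-1}\}.
$$

In (ii), the hypothesis now forces $n\varepsilon_n^3/m^{d-1}\to0$, and we take $\eta_n=0$. In (iii), we take $\eta_n=\theta_n$. The densities are then bounded, and $\eta_n^2+1/m=O(\varepsilon_n^2\log n)$. In both situations $\mathbb E\Gamma_n\to0$, and Lemma 1 applies with $C=D=C_0$.

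*Case 2: $\varepsilon_n\ell_n\to0$.* We first construct a function $\varphi$ on $[0,1]$ with

$$
\varphi(0)=\varphi(1)=0,\qquad|\varphi'|\le1,\qquad\|\varphi\|_\infty\ge c/\ell_n,\qquad\|B_m\varphi\|_\infty\le3n^{-3}. \tag{A.11}
$$

Let $k=\lceil2\sqrt{m\log n}\rceil$. If $k>m/6$, then $m\le K\ell_n$, and we take $\varphi(x)=\sin(\pi mx)/(\pi m)$, for which $B_m\varphi=0$.

If $k\le m/6$, take

$$
\varphi(x)=\frac{\sin^{2k}(\pi x)\cos(4\pi kx)}{6\pi k}.
$$

The first three conditions in (A.11) are immediate. The function $\varphi$ is a combination of the exponentials $e_l(x)=e^{2\pi\mathrm ilx}$ with $k\le|l|\le3k$, and the absolute values of its coefficients sum to at most $1$. For $x\in[1/8,7/8]$,

$$
|B_me_l(x)|=\{1-4x(1-x)\sin^2(\pi l/m)\}^{m/2}\le\exp\{-8x(1-x)k^2/m\}\le n^{-3}.
$$

For the remaining $x$, use $|\varphi|\le2^{-k}$ outside $(1/4,3/4)$ together with Hoeffding's inequality. This gives $|B_m\varphi(x)|\le2^{-k}+2e^{-m/32}$. The condition $k\le m/6$ implies $m\ge144\log n$ and $k\ge24\log n$, so (A.11) holds.

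Let $\Pi$ be the independence copula, and put

$$
C^{[n]}=\Pi,\qquad D^{[n]}(u)=\Pi(u)+\theta_n\,\varphi(u_1)\,u_2(1-u_2)\prod_{j\ge3}u_j,
\qquad\theta_n=\frac{4\varepsilon_n}{\|\varphi\|_\infty}\to0 .
$$

The formula for $D^{[n]}$ defines a copula with density at most $2$ whenever $\theta_n\in[0,1]$. The pair is at distance $\varepsilon_n$, and $\Gamma_n\le9n^{-5}$. Lemma 1 applies with $C=D=\Pi$. ∎
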